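# On Measuring the Unmodeled Dynamics of LTI Systems Without Identifying Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well one record of length $N$, from a linear time-invariant (LTI) system started at rest, determines the $l_2$ distance between the first $N$ taps of the impulse response and a model class. Nothing is assumed about the length or decay of the response. We construct one random input, with energy at most $N$ and unrestricted amplitude, which serves any given class with fixed poles, of any order. Under sub-Gaussian noise of level $\sigma^2$, it determines the squared distance up to a factor $1\pm\eta$ and an additive term of order $\sigma^2\log^3N/(N\log\log N)$. For finite impulse response classes of order at most $N/2$ and white Gaussian noise, no experiment of this energy does better, even with feedback. The upper bound also holds with a bounded input when the memory of the system is at most $N/2$. We apply the results to order estimation.

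## 1 Introduction

The error of a low-complexity model has two parts. One is caused by noise and can be calculated. The other is caused by the dynamics which the model class leaves out, and it has to be either assumed or measured.

Beheshti and Dahleh [6] proposed to measure it. They assume nothing about the length of the impulse response, infer the unmodeled part from the output error, and select the order which minimizes the resulting bound. Their aim is a tight bound on the unmodeled dynamics for every order. Related uses of residuals appear in [7], [14]. The output error, however, fluctuates by $\sigma^2/\sqrt N$. For a system with a quickly decaying response, this is far larger than the error of a good model. In regression with a given design the same barrier holds for every method [5], [13].

In this paper we remove the barrier by the choice of input, and find the exact limit which replaces it. The limit is $\sigma^2\log^3N/(N\log\log N)$. The input does not depend on the model class, and the upper bound does not depend on its order. In comparison, the least-square estimate of $m$ taps has a variance term of at least $m\sigma^2/N$. The adequacy of a class with $N/2$ parameters can therefore be decided with exponentially less input energy than is needed to fit it.

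Some savings of this kind are known elsewhere. With random regressors in dimension $d$, the quality of the best linear model can be estimated from about $\sqrt d$ samples [11]. When arbitrary linear measurements are allowed, randomization makes the norm of a vector cheaper to find than the vector [4], [15], [16]. For the $H_\infty$ norm of a finite impulse response (FIR) filter, the saving is at most logarithmic [19]. Our problem differs in two ways: the regression matrix must be triangular Toeplitz, and the component of the system inside the class is unknown and arbitrarily large. We know of no earlier polylogarithmic bound for it. Section 6 shows that no such bound exists for general subspaces with open-loop inputs.

We use precision sampling [3] in its exponential form [2], a relative of Levin's allocation of effort over scales [12]. Charging one budget against all dyadic scales, as in our lower bound, is also done in [16]. The new ingredients are a decomposition of the unmodeled dynamics into small, spectrally concentrated pieces, a minimum-phase input which measures each piece with a prescribed precision, and a lower bound in which scales of time and of frequency multiply.

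## 2 Problem Statement

The system is causal, single-input/single-output and at rest at time zero:

$$y_t=\sum_{j=0}^{t}h_ju_{t-j}+w_t,\qquad 0\le t<N. \tag{1}$$

Only $h=(h_0,\dots,h_{N-1})$ affects the record, and it is an arbitrary element of $\mathbb R^N$. We write $y=Uh+w$, where $U$ is the Toeplitz matrix of the input.

An *experiment* chooses each $u_t$ as a function of a random seed and the earlier outputs, subject to $\sum u_t^2\le N$. It is *open-loop* if it uses only the seed. The noise is independent of the seed and satisfies $Ee^{\langle x,w\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x\in\mathbb R^N$. This includes colored Gaussian noise with spectrum at most $\sigma^2$. In Sections 5 and 6 and in Theorem 4, the noise is white Gaussian with variance $\sigma^2$.

Given a real monic polynomial $P(z)=\sum_{k\le m}p_kz^k$ of degree $m<N$, the *fixed-pole class* of $P$ is

$$S=\Big\{x\in\mathbb R^N:\ \sum_{k=0}^mp_kx_{t+k}=0\ \text{ for }0\le t<N-m\Big\}. \tag{2}$$

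It consists of the truncated impulse responses of $zB(z)/P(z)$ with $\deg B<m$. The choice $P=z^m$ gives the FIR class $S_m$, with $S_0=\{0\}$. Other choices give the Laguerre, Kautz and generalized orthonormal basis classes. The size of the unmodeled dynamics is

$$D(h,S)=\min_{x\in S}\|h-x\|.$$

Fix $0<\eta<1/2$ and $0<\delta<1/4$. Positive constants $c,C$ may depend on $\eta$ and $\delta$, and on nothing else. We take $N\ge16$ and write

$$L=\log N,\qquad \lambda_N=L^3/\log L,\qquad \hat x(\omega)=\sum_tx_te^{-i\omega t}.$$

The symbol $\int$ denotes the average over $\omega\in[0,2\pi)$.

**Model Quality Evaluation** A statistic $\Gamma$ is a *valid bound* for $S$ if $P_h(D(h,S)^2\le\Gamma)\ge1-\delta$ for every $h\in\mathbb R^N$. Our objective is a valid bound which is close to $D(h,S)^2$ for every $h$. We will find an estimate $F$ such that, with probability at least $1-\delta$,

$$\frac{F-\nu}{1+\eta}\le D(h,S)\le\frac{F+\nu}{1-\eta},\qquad \nu^2=C\sigma^2\frac{\lambda_N}{N}.$$

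## 3 Structure of The Unmodeled Dynamics

Let $K=\lceil L\rceil$, and let $J$ be the smallest integer with $K^J\ge4N$. Then $J\le CL/\log L$.

Divide the unit circle into $K$ equal half-open arcs, divide each of these in the same way, and continue. Level $i$ of this tree has $K^i$ arcs, and level zero is the whole circle. Let $\mathcal A$ be the set of arcs of levels $0,\dots,J-1$, so that $|\mathcal A|\le8N$. An arc $a$ of level $i$ has midpoint $\zeta_a$, and we put $n_a=K^i$.

Vectors are extended by zero to all integer times, and $Z$ is the unit delay. Let $V\subset\mathbb C^N$ be the complex span of $S^\perp$.

**Lemma 1** *For every fixed-pole class there is an orthogonal decomposition $V=\bigoplus_{a\in\mathcal A}V_a$ with $\dim V_a\le K$ and*

$$\|(Z-\zeta_a)\psi\|\le\frac{\pi}{n_a}\|\psi\|\qquad\text{for }\psi\in V_a. \tag{3}$$

*Proof.* By (2), a basis of $V$ is $p,Zp,\dots,Z^{N-m-1}p$. Omitting the last vector gives a subspace $V^0$ of codimension one, which $Z$ maps isometrically into $V$. Extend this isometry to a unitary operator $X$ on $V$, as in Clark's construction [8].

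Let $V(a)$ be the span of the eigenvectors of $X$ with eigenvalues in the arc $a$. Put $W_a=V(a)\cap V^0$, except at the root, where $W_a=V$. Then $\dim W_a\ge\dim V(a)-1$. Inequality (3) holds on $W_a$. At the root this is because $\|Z-\zeta_a\|\le2$. Elsewhere it is because $Z=X$ on $V^0$.

The spaces $W_b$ of the $K$ children of $a$ are mutually orthogonal and lie in $W_a$. Let $V_a$ be the orthogonal complement of their sum in $W_a$. Then

$$\dim V_a\le\dim V(a)-\sum_b\big(\dim V(b)-1\big)=K.$$

It remains to show that $W_a=\{0\}$ at level $J$. For $\psi\in\mathbb C^N$ and $|\zeta|=1$, put $d=(Z-\zeta)\psi$. Since $|\psi_t|\le|\psi_{t-1}|+|d_t|$, we have $|\psi_t|\le\sqrt N\|d\|$, and hence $\|\psi\|\le N\|d\|$. This is compatible with (3) for $n_a\ge4N$ only if $\psi=0$. ∎

Let $\Psi_a$ be the orthogonal projection on $V_a$, and define the resonance curve

$$B_a(\omega)=\big(1+n_a^2|e^{-i\omega}-\zeta_a|^2\big)^{-1},\qquad \int B_a=(1+4n_a^2)^{-1/2}.$$

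The lemma and Parseval's identity give

$$\sum_a\|\Psi_ax\|^2=D(x,S)^2,\qquad \int\frac{|\hat\psi|^2}{B_a}\le11\|\psi\|^2\quad(x\in\mathbb R^N,\ \psi\in V_a). \tag{4}$$

The spaces $V_a$ depend on the class, but the curves $B_a$ do not. For this reason one input can serve every class.

## 4 Bounds on The Unmodeled Dynamics

We treat a list of $n\le N$ fixed-pole classes at once. The list is arbitrary, but does not depend on the seed or the noise. The bounds are obtained in three steps, with four exceptional events of probability at most $\delta/4$ each.

### 4.1 Step One: Replacing The Sum by a Maximum

Let $q$ be odd. The seed consists of independent standard exponential variables $E_{a,l}$, for $a\in\mathcal A$ and $1\le l\le q$. For a class $S$ define

$$F_S(x)=\sqrt{\log2}\ \operatorname*{median}_{l\le q}\ \max_{a}\frac{\|\Psi_ax\|}{\sqrt{E_{a,l}}}. \tag{5}$$

A minimum of independent exponential variables is exponential, and its rate is the sum of their rates. By (4), for fixed $x$ the $q$ maxima in (5) are therefore distributed as $D(x,S)/\sqrt{E_l}$, with $E_l$ independent and standard exponential. The median of this exponential law is $\log 2$. By Hoeffding's inequality we can choose $q\le C\log(2n)$ so that, for each fixed $x$ and $S$,

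$$P\big(|F_S(x)-D(x,S)|>\eta D(x,S)\big)\le\frac{\delta}{4n}. \tag{6}$$

Now put

$$\gamma_a=\max\Big\{\min_lE_{a,l},\ \frac{\delta}{4q|\mathcal A|}\Big\}.$$

With probability at least $1-\delta/4$, we have $\gamma_a=\min_lE_{a,l}$ for all $a$. Each maximum in (5) is a seminorm of $x$. On this event, therefore, for all $x$, $e$ and $S$,

$$|F_S(x+e)-F_S(x)|\le\max_a\frac{\|\Psi_ae\|}{\sqrt{\gamma_a}}. \tag{7}$$

Since $\min_lE_{a,l}$ is exponential with rate $q$, integration also gives

$$E\gamma_a^{-1}\le q\big(2+\log(4|\mathcal A|/\delta)\big)\le CqL. \tag{8}$$

By (7), a piece needs an accurate measurement only when its $\gamma_a$ is small.

### 4.2 Step Two: The Input

Define the spectrum

$$\Phi(\omega)=(1-\eta)N+\kappa\sum_a\frac{B_a(\omega)+B_a(-\omega)}{\gamma_a}, \tag{9}$$

where $\kappa>0$ is chosen so that $\int\Phi=N$. Since $\int B_a\le1/(2n_a)$, we have $\kappa\ge\eta N/\sum_a(\gamma_an_a)^{-1}$. Also $\sum_a1/n_a=J$. By (8) and Markov's inequality, with probability at least $1-\delta/4$,

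$$\kappa\ge\frac{cN}{qJL}. \tag{10}$$

The function $\Phi$ is even, positive and rational in $e^{i\omega}$. By spectral factorization $\Phi=|\hat u|^2$, where $u$ is real, causal and summable, and has a causal summable inverse $v$. The input consists of the first $N$ samples of $u$. Its energy is at most $\int\Phi=N$.

The least-square estimate of all $N$ taps is

$$\bar h=U^{-1}y=h+e,\qquad e_j=(v*w)_j.$$

By causality this identity is exact, however long the impulse response is. For $\psi\in\mathbb C^N$ we have $\langle e,\psi\rangle=\langle w,x\rangle$, where $x_t=\sum_j\psi_jv_{j-t}$ for $0\le t<N$. Summing $|x_t|^2$ over all integers $t$ gives

$$\|x\|^2\le\int\frac{|\hat\psi|^2}{\Phi}. \tag{11}$$

### 4.3 Step Three: Upper and Lower Bounds

Condition on the seed, and let $\psi$ be a unit vector of $V_a$. Since $\Phi\ge\kappa B_a/\gamma_a$, (4) and (11) show that $\operatorname{Re}\langle e,\psi\rangle$ is sub-Gaussian with variance parameter $11\sigma^2\gamma_a/\kappa$.

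The unit sphere of $V_a$ has a $1/2$-net with at most $5^{2K}$ points. The norm $\|\Psi_ae\|$ is at most twice the maximum of $\operatorname{Re}\langle e,\psi\rangle$ over this net. Take a union bound over the nets, the arcs and the $n$ classes. With probability at least $1-\delta/4$, for every class on the list,

$$\max_a\frac{\|\Psi_ae\|^2}{\gamma_a}\le\frac{88\sigma^2}{\kappa}\Big(4K+\log\frac{4n|\mathcal A|}{\delta}\Big)\le\frac{C\sigma^2L}{\kappa}. \tag{12}$$

By (10), the right side is at most $C\sigma^2qJL^2/N$. Combining (6) at $x=h$ with (7) proves the following theorem.

**Theorem 1** *The open-loop input of Section 4.2 depends only on $N,n,\eta,\delta$ and the seed. For every $h\in\mathbb R^N$ and every list of $n\le N$ fixed-pole classes, with probability at least $1-\delta$, every class $S$ on the list satisfies*

$$|F_S(\bar h)-D(h,S)|\le\eta D(h,S)+\nu_n,\qquad \nu_n^2=C\sigma^2\,\frac{\lambda_N\log(2n)}{N}. \tag{13}$$

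We write $\nu=\nu_1$. Squaring (13) gives

$$|F_S(\bar h)^2-D(h,S)^2|\le4\eta D(h,S)^2+C\nu_n^2.$$

The estimate does not use $\sigma$. Only the width $\nu_n$ does, and an upper bound on $\sigma$ can be substituted there.

**Rate of Convergence** The three factors of $\lambda_N$ have separate causes. There are $L/\log L$ scales of time, each scale needs a factor $L$ for the random precisions, and a further factor $L$ prevents false alarms. The next section shows that their product cannot be reduced.

## 5 The Limit of All Experiments

**Theorem 2** *Let the noise be white Gaussian, let $N$ be sufficiently large depending on $\delta$, and let $0\le m\le N/2$. For every experiment, with or without feedback, every valid bound $\Gamma$ for $S_m$, and every $h_0\in S_m$,*

$$P_{h_0}\big(\Gamma>c\sigma^2\lambda_N/N\big)\ge1-2\delta.$$

*Proof.* By scaling and by subtracting the response of $h_0$, we may take $\sigma=1$ and $h_0=0$. Let $\varepsilon^2=c_0\lambda_N/N$, where $c_0\le1$ will be chosen small. We construct priors under which $D(h,S_m)^2>\varepsilon^2/2$ with probability $1-o(1)$. We then show that one of them gives data within total variation distance $\delta/2$ of $P_0$. Validity then implies $P_0(\Gamma>\varepsilon^2/2)\ge1-2\delta$.

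*The priors.* Put $M=\lceil L^8\rceil$ and $T_i=\lceil\sqrt N\rceil(2M)^i$. Let $I$ be the largest index with $T_I\le N/2$, so that $I\ge cL/\log L$. Fix $1\le i\le I$ and write $T=T_{i-1}$. Define a random sequence $f$ by

$$f_{N-T_i+2bT+t}=\varepsilon\sqrt{\frac2{MT}}\ \xi_b\cos(\theta t+\varphi),\qquad 0\le b<M,\quad0\le t<T,$$

and $f_j=0$ elsewhere. Here $\theta,\varphi$ are uniform angles, the $\xi_b$ are uniform signs, and all are independent.

The $MT$ displayed entries are uncorrelated and have variance $\varepsilon^2/(MT)$. Also, the Dirichlet kernel of length $T$ has mean modulus $O(\log T)$. Hence, for every fixed sequence $x$ and frequency $\omega$,

$$E\|f*x\|^2=\varepsilon^2\|x\|^2,\qquad E|\hat f(\omega)|\le C\varepsilon L\sqrt{M/T}. \tag{14}$$

For $s\in\{1,2,4,\dots\}$ with $s\le N^{1/20}$, the prior $(i,s)$ is the law of

$$h=s^{-1/2}\big(f^{(1)}+\dots+f^{(s)}\big),$$

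where the $f^{(k)}$ are independent copies of $f$. There are at least $cL^2/\log L$ such priors.

We have $\operatorname{var}\|f\|^2=\varepsilon^4/(2T)$ and $E\langle f^{(1)},f^{(2)}\rangle^2=\varepsilon^4/(MT)$. It follows that $\|h\|^2$ has mean $\varepsilon^2$ and variance at most $2\varepsilon^4/T$. Since $h$ vanishes at lags below $N/2$, $D(h,S_m)^2=\|h\|^2$. By Chebyshev's inequality this exceeds $\varepsilon^2/2$ with probability $1-o(1)$.

*Removing feedback.* Under the prior $(i,s)$, the outputs before time $N-T_i$ are pure noise. Together with the seed they determine $u_0,\dots,u_{T_i-1}$, and no later input reaches the record. In particular, the inputs before time $T_I$ have the same law under all the priors as under $P_0$.

Condition on the seed and these early outputs. Let $u'$ and $u''$ be the restrictions of the input to $[0,T)$ and $[T,T_i)$. The remaining outputs are part of $h*(u'+u'')$ plus white noise. We reveal this whole noisy convolution, which can only increase the distance between the two laws.

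Adding the same independent vector to two random vectors cannot increase their total variation distance. Introducing the $s$ summands of $h$ one at a time, we see that the distance is at most $s\tau$. Here $\tau$ is the distance between white noise and white noise shifted by $\alpha+\beta$, where

$$\alpha=f*u'/\sqrt s,\qquad\beta=f*u''/\sqrt s.$$

*One summand.* Call $f$ *regular* if $\|\alpha\|^2\le L^4$ and $\|\beta\|^2\le L/20$. Let $\rho$ be the probability that $f$ is not regular. Let $\Lambda$ be the likelihood ratio of the shift, multiplied by the indicator of regularity and averaged over $f$. Under pure noise its mean is $1-\rho$, and so

$$\tau\le\rho+\sqrt{\operatorname{var}\Lambda}.$$

Let $\tilde\alpha,\tilde\beta$ come from an independent copy of $f$. Let $R$ be the event that both copies are regular, and put $Q=\langle\alpha+\beta,\tilde\alpha+\tilde\beta\rangle$. The Gaussian second moment formula, $e^Q-1\le|Q|e^Q$, and the Cauchy–Schwarz inequality give

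$$\operatorname{var}\Lambda=E[e^Q-1;R]\le\big(E[Q^2;R]\ E[e^{2Q};R]\big)^{1/2}. \tag{15}$$

On $R$ we have $|Q|\le4L^4$. By Parseval's identity, independence and (14),

$$E|Q|\le\int\big(E|\hat f|\big)^2|\hat u'+\hat u''|^2\le C\varepsilon^2NL^2M/T.$$

Hence $E[Q^2;R]\le N^{-1/2+o(1)}$.

For the second factor in (15), write $\alpha=\sum_b\xi_b\alpha_b$. The $\alpha_b$ are translates, by multiples of $2T$, of one sequence of length less than $2T$. They are therefore orthogonal and have equal norms, and $\|\alpha\|$ does not depend on the signs. For fixed $x$, averaging over the signs gives

$$E_\xi e^{4\langle\alpha,x\rangle}\le\exp\big(8\|\alpha\|^2\|x\|^2/M\big). \tag{16}$$

This is at most $e^{32}$ if $\|\alpha\|^2\le L^4$ and $\|x\|^2\le4L^4$. Now split

$$Q=\langle\beta,\tilde\beta\rangle+\langle\alpha,\tilde\alpha+\tilde\beta\rangle+\langle\tilde\alpha,\beta\rangle.$$

The first term is at most $L/20$ on $R$. Separate the other two by the Cauchy–Schwarz inequality. To each, apply (16) conditionally on the other copy being fixed and regular. This gives $E[e^{2Q};R]\le e^{32}N^{1/10}$.

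Thus $\operatorname{var}\Lambda\le N^{-1/5+o(1)}$. It follows that $s\sqrt{\operatorname{var}\Lambda}=o(1)$, uniformly in the input and in $(i,s)$.

*Choosing the prior.* Remove the conditioning. By (14) and Markov's inequality, $sP(\|\alpha\|^2>L^4)\le\varepsilon^2N/L^4\le1/L$. The distance for the prior $(i,s)$ is therefore at most

$$sP(Y_i>sL/20)+o(1),\qquad Y_i=\|f*u''\|^2.$$

The law of $Y_i$ does not depend on $s$. The intervals $[T_{i-1},T_i)$ are disjoint, so (14) gives $\sum_iEY_i\le\varepsilon^2N$. The powers of two below a number $t$ sum to at most $2t$. Hence

$$\sum_{i,s}sP(Y_i>sL/20)\le\frac{40\,\varepsilon^2N}{L}=\frac{40c_0L^2}{\log L}.$$

Dividing by the number of priors, we find one whose distance is at most $Cc_0+o(1)$. For small $c_0$ this is below $\delta/2$. ∎

The same limit applies to the error of a model $g$ computed from the data. Suppose that $P_h(\|h-g\|^2\le\Gamma)\ge1-\delta$ for all $h$. Then $(\|g\|+\sqrt\Gamma)^2$ is a valid bound for $S_0$. Under $P_0$ it is at most $4\Gamma$ with probability at least $1-\delta$. Therefore $P_0(\Gamma>c\sigma^2\lambda_N/N)\ge1-3\delta$.

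## 6 Conventional Inputs and General Subspaces

Theorem 1 depends both on the special input and on the structure of the class. The next statement shows this by the classical second moment argument [10]. Its first two cases are instances of the barrier in [5], [13].

**Proposition 1** *Let the noise be white Gaussian and let $N$ be sufficiently large. In each of the following cases, every valid bound for $S$ satisfies $P_{h_0}(\Gamma>c\sigma^2/\sqrt N)\ge1-2\delta$ for some $h_0\in S$.*

1. *The input is deterministic, and $S=S_m$ with $m\le N/2$.*
2. *The input consists of independent uniform signs, and $S=S_m$ with $m\le N/2$.*
3. *The experiment is any open-loop experiment, and $S$ is a certain subspace depending only on $N$.*

*Proof.* Take $\sigma=1$. We choose $d\ge cN$ orthonormal vectors in $S^\perp$, and add to the system their combination with independent coefficients $\pm\varepsilon/\sqrt d$. Given the input, let $G$ be the Gram matrix of their responses, in the metric of the inverse covariance of the data under the null hypothesis. With independent sign vectors $\xi,\xi'$, comparison with Gaussian vectors gives

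$$1+\chi^2=Ee^{\varepsilon^2\xi^TG\xi'/d}\le\det\big(I-\varepsilon^4G^2/d^2\big)^{-1/2}\le\big(1-\varepsilon^4\|G\|_F^2/d^2\big)^{-1/2},$$

whenever the last bracket is positive. If $E\|G\|_F^2\le CN^3$, Markov's inequality shows that $\varepsilon^2=c/\sqrt N$ makes the total variation distance at most $\delta$. It remains to choose the vectors.

In case 1, compress $U^TU$ to $S_m^\perp$. Its diagonal entries are at most $N$, so at least half of its eigenvalues are at most $2N$. Use their eigenvectors.

In case 2, use the coordinate vectors of $S_m^\perp$. Then $G_{jj}\le N$, and $EG_{jk}^2\le N$ for $j\ne k$.

In case 3 we use the Dvoretzky–Milman theorem [9]. It states that if a norm on $\mathbb R^k$ is at most the Euclidean norm and has mean at least $c$ on the unit sphere, then it is at least $c/2$ times the Euclidean norm on a subspace of dimension $c'k$. Apply it to the norm $\int|\hat\psi|$ on real sequences supported in the middle third of the lags. The condition on the mean follows by taking $\psi$ Gaussian. Let the resulting subspace be $S^\perp$.

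For $\psi\in S^\perp$, take the sequence with transform $\hat\psi/|\hat\psi|$. Multiply it by a trapezoidal window which equals one on the middle third and vanishes outside $[0,N)$. The transform of the window has bounded $L_1$ norm. We obtain $x\in\mathbb R^N$ with $\|\hat x\|_\infty\le C$ and $\langle x,\psi\rangle\ge c\|\psi\|$. By convex duality, every $f\in S^\perp$ then has a correction $b\in S$ with $\|\hat f+\hat b\|_\infty\le C\|f\|$.

Under both hypotheses, give the component of $h$ in $S$ a standard Gaussian prior. For every admissible input,

$$f^TGf=\min_{b\in S}\big(\|U(f+b)\|^2+\|b\|^2\big)\le CN\|f\|^2.$$

Hence $\|G\|_F^2\le CN^3$. ∎

## 7 Bounded Input

The input of Section 4 begins with a large pulse. Without an assumption on the system, large amplitudes cannot be avoided. The last tap enters the record only through $h_{N-1}u_0$, so an input with $|u_0|\le1$ cannot resolve it below the noise level. A bound on the memory removes this difficulty.

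**Theorem 3** *There is an open-loop input with $|u_t|\le1$, and an estimate $\bar h$, for which the conclusion of Theorem 1 holds for every $h$ with $h_j=0$ for $j\ge N/2$.*

*Proof.* Keep the seed and the spectrum (9). Put $\omega_k=2\pi k/N$ for $0\le k<N$, and $r_k=\Phi(\omega_k)/\sum_l\Phi(\omega_l)$. Since $n_a<4N$, we have $\sum_kB_a(\pm\omega_k)\le CN/n_a\le CN\int B_a$. Hence $\sum_k\Phi(\omega_k)\le CN^2$.

We construct a bounded input on $0\le t<\lceil N/2\rceil$ by Nazarov's argument [17]. All sums over $t$ below are over this range. Let $\phi_k$ be whichever of $\cos\omega_kt$ and $\sin\omega_kt$ has the larger energy, so that $\sum_t\phi_k(t)^2\ge N/4$. For every choice of signs, $x=\sum_k\pm\sqrt{r_k}\,\phi_k$ satisfies $\sum_tx_t^2\le N$.

Choose the signs to maximize $\sum_t\Theta(x_t)$, where $\Theta'=\arctan$. Reversing the $k$th sign cannot increase this sum, and it changes each $x_t$ by at most 2. Taylor's formula and the Cauchy–Schwarz inequality give

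$$|\langle\arctan x,\phi_k\rangle|\ge\sqrt{r_k}\sum_t\frac{\phi_k(t)^2}{1+(|x_t|+2)^2}\ge\sqrt{r_k}\,\frac{(N/4)^2}{11N}.$$

Take $u=(2/\pi)\arctan x$, followed by zeros. Then $|\hat u(\omega_k)|^2\ge cN^2r_k\ge c\,\Phi(\omega_k)$.

The whole response lies within the record. Define $\bar h$ as the inverse discrete Fourier transform of $\hat y(\omega_k)/\hat u(\omega_k)$. Then $\bar h=h+e$, and (11) holds with its right side replaced by $CN^{-1}\sum_k|\hat\psi(\omega_k)|^2/\Phi(\omega_k)$.

Folding $(Z-\zeta_a)\psi$ modulo $N$ at most doubles its energy. The inequality in (4) therefore holds on the grid with a larger constant. Step Three now applies as before. ∎

## 8 Order Estimation Problem

Two selection rules are discussed in [6]. One finds the smallest order which meets a given tolerance. The other finds the order with the smallest impulse response error.

**Given Tolerance** Apply Theorem 1 or Theorem 3 to the list $S_0,\dots,S_{N-1}$. Given $\tau>0$, let $m_\tau$ be the first order with $F_{S_m}(\bar h)\le\tau$, or $N$ if there is none. With probability at least $1-\delta$, simultaneously for all $\tau$:

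- the unmodeled dynamics at order $m_\tau$ has norm at most $(\tau+\nu_N)/(1-\eta)$;
- $m_\tau$ is no larger than any $m$ with $D(h,S_m)\le(\tau-\nu_N)/(1+\eta)$.

Here $\nu_N^2$ is of order $\sigma^2L^4/(N\log L)$. The rule works even when $\tau^2$ is far below $m_\tau\sigma^2/N$, where the taps themselves cannot be estimated to accuracy $\tau$.

**Smallest Error** Let the noise be white Gaussian with known variance, and use the input of Section 4 with $n=1$. An estimate computed from $\bar h$ depends on the seed, so (6) does not apply to its error. We remove this dependence by adding artificial noise, a device also used in inference after selection [18].

Put $\sigma_*^2=\sigma^2/((1-\eta)N)$. By (9) and (11), the covariance $\Sigma$ of $e$ given the seed is at most $\sigma_*^2I$. Obtain $z$ by adding to $\bar h$ fresh Gaussian noise with covariance $\sigma_*^2I-\Sigma$. Given the seed, $z$ has law $\mathcal N(h,\sigma_*^2I)$. It is therefore independent of the seed. Its variance per tap exceeds the Cramér–Rao value $\sigma^2/N$ only by the factor $1/(1-\eta)$.

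Let $g_m$ keep the first $m$ entries of $z$ and set the others to zero. Let $R_m=\|h-g_m\|^2$ be its squared impulse response error. Define

$$A_m=\sum_{j<m}(2\sigma_*^2-z_j^2),\qquad m^*=\arg\min_{0\le m\le N}A_m,$$

$$\tilde R_m=F_{S_0}(\bar h-g_{m^*})^2+A_m-A_{m^*}.$$

The quantity $A_m$ is Akaike's criterion [1] for the data $z$. It estimates $R_m$ only up to an unknown constant, and the first term of $\tilde R_m$ supplies that constant.

**Theorem 4** *Let the noise be white Gaussian with known variance, and let $h\in\mathbb R^N$.*

*(a) For every measurable estimator $g=g(z)$, with probability at least $1-\delta$,*

$$\big|F_{S_0}(\bar h-g)-\|h-g\|\big|\le\eta\|h-g\|+\nu.$$

*(b) There is an absolute constant $C_0$ such that, with probability at least $1-2\delta$,*

$$|\tilde R_m-R_m|\le C_0\eta R_m+C\nu^2\quad\text{for all }0\le m\le N,$$

$$R_{m^*}\le(1+C_0\eta)\min_mR_m+C\nu^2.$$

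*Proof.* (a) Since $z$ is independent of the seed, (6) applies to $x=h-g$ conditionally on $z$. The events (7), (10) and (12) do not involve $g$, and $\bar h-g=(h-g)+e$. This proves (a).

(b) Put $\xi=z-h$. For $m<m'$ and $H=[m,m')$, direct expansion gives

$$(R_{m'}-A_{m'})-(R_m-A_m)=2\sum_{j\in H}\big(h_j\xi_j+\xi_j^2-\sigma_*^2\big).$$

By Gaussian concentration and a union bound, with probability at least $1-\delta$, every interval $H$ satisfies

$$|\langle h_H,\xi_H\rangle|\le C\sigma_*\sqrt L\,\|h_H\|,\qquad\Big|\|\xi_H\|-\sigma_*\sqrt{|H|}\Big|\le C\sigma_*\sqrt L.$$

Also $\|h_H\|^2\le R_m$ and $\|\xi_H\|^2\le R_{m'}$. Therefore

$$|(R_{m'}-R_m)-(A_{m'}-A_m)|\le\eta(R_m+R_{m'})+C\sigma_*^2L. \tag{17}$$

Apply (17) to $m$ and $m^*$. Since $A_{m^*}\le A_m$, it gives

$$R_{m^*}\le\frac{1+\eta}{1-\eta}R_m+C\sigma_*^2L,$$

which is the second assertion. Part (a) gives $|F_{S_0}(\bar h-g_{m^*})^2-R_{m^*}|\le4\eta R_{m^*}+C\nu^2$. Adding (17) and using the bound on $R_{m^*}$ proves the first assertion. ∎

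For example, let $|h_j|\asymp(j+1)^{-\beta-1/2}$ with $\beta>0$, and fix $\sigma$. The smallest error is then of order $N^{-2\beta/(2\beta+1)}$. The additive term in Theorem 4 is negligible for every $\beta$. A term of order $N^{-1/2}$ would dominate the error whenever $\beta>1/2$.

## 9 Conclusion

One record determines the unmodeled part of the first $N$ taps, for any given fixed-pole class, up to a small relative error and an additive term of order $\sigma^2\log^3N/(N\log\log N)$. For an FIR class of order at most $N/2$ and white Gaussian noise, this term is optimal among all experiments of energy $N$. We have not shown that the factor $\log(2n)$ for a list of classes is necessary, or that the rate is optimal under the memory assumption of Theorem 3. The bounds are in the $l_2$ norm, and they say nothing about taps beyond the end of the record.
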